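\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the closed-loop characterization for stochastic linear-quadratic differential games with Markovian jumps in an infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Consider a two-person stochastic linear-quadratic game on $[0,\infty)$ whose matrix coefficients depend on a finite Markov chain, with indefinite weights and square-integrable non-homogeneous terms. Wu, Li, Xiong and Zhang characterized its closed-loop Nash equilibria, which are stabilizing affine feedbacks, by constrained coupled algebraic Riccati equations and backward stochastic differential equations. We give a short self-contained proof of this theorem, including the value formulas, with no added hypothesis. A given feedback is evaluated by two linear equations. One is solved by counting dimensions and the other by the Riesz representation theorem. All equilibrium conditions are then read from an exact formula for the cost of a deviation. The same method gives the closed-loop characterization for zero-sum games and, when each player can stabilize the system alone, the characterization of open-loop Nash equilibria.

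\section{Introduction}

Linear-quadratic (LQ) games are among the few differential games whose feedback equilibria can be described by matrix equations; see \cite{BO} for the classical theory. For stochastic systems with indefinite weights, Sun and Yong \cite{SY14,SY19} characterized open-loop and closed-loop equilibria on a finite horizon. On the infinite horizon, Sun, Yong and Zhang \cite{SYZ} treated zero-sum games, and Li, Shi and Yong \cite{LSY} treated mean-field games.

Regime switching was brought into the single-player theory by Zhang, Li and Xiong \cite{ZLX} on a finite horizon and by Wu, Li and Zhang \cite{WLZ} on the infinite one. The corresponding game was studied by Wu, Li, Xiong and Zhang \cite{WLXZ}. Their central result, Theorem 3.6, states that a stabilizing affine feedback is a closed-loop Nash equilibrium exactly when certain coupled algebraic Riccati equations (CAREs) and backward stochastic differential equations (BSDEs) have solutions obeying algebraic constraints.

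We recall the closest proofs. In \cite{WLXZ} the game is split into two control problems. To each of them one applies \cite[Theorem 5.2]{WLZ}, which relates open-loop solvability, closed-loop solvability and stabilizing solutions of CAREs, and the outcome is translated back by pseudo-inverses. The underlying linear BSDE is solved in \cite{SYZ,WLZ} by a priori estimates weighted with the inverse of a Lyapunov matrix, followed by truncation of the horizon. More recently, Ding, Wu, Xiong and Zhang \cite{DWXZ} gave a direct necessity argument for one player, allowing the state to jump. It uses dynamic programming and the extended Schur lemma. Their problem is homogeneous, so it involves no BSDE. G\"unther et al.\ \cite{Gunther} characterize linear feedback equilibria of games without switching.

This paper reproves \cite[Theorem 3.6]{WLXZ} in full as Theorem \ref{thm-main}. The proof consists of Lemmas \ref{lem-ibp} and \ref{lem-linear} and Subsection \ref{sub-closed}. It quotes only It\^o calculus, martingale representation and the Riesz theorem. There are three simplifications.
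\begin{enumerate}
\item No control problem is solved. The candidate feedback is given and stabilizing, so its cost is described by \emph{linear} equations. The Lyapunov operator is injective on a finite-dimensional space, which settles the first of them.
\item The solution of the linear BSDE is the Riesz representative of a bounded functional, identified by a single test process. The weighted estimates and the approximation by finite horizons are not needed.
\item The cost of a fixed deviation is affine in the initial state. At an equilibrium it is nonnegative, so its slope is zero. This observation replaces dynamic programming, matrix inequalities and forward-backward systems, and the same formula proves sufficiency.
\end{enumerate}

The ingredients have precedents. Evaluating a feedback by a Lyapunov equation is the basic step of policy iteration \cite{Kleinman}, and \cite{DWXZ} also starts from the cost matrix of the given feedback. Formula \eqref{gap} below is a completion of squares, of the kind called a performance difference identity \cite{KL}. Comparing different initial states to isolate the feedback gain occurs in \cite{SY14}, and the parametrization of admissible controls is that of \cite[Proposition 2.6]{SYZ}. The duality approach to linear BSDEs goes back to Bismut \cite{Bismut} and underlies the transposition method of L\"u and Zhang \cite{LZ}. What we contribute is the short complete argument obtained by combining these ideas.

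Section \ref{sec-form} states the problem and solves the linear equations. Section \ref{sec-glq} treats open-loop and closed-loop Nash equilibria, and Section \ref{sec-zlq} treats closed-loop saddle points. Section \ref{sec-ex} gives two examples. The closed-loop representation of open-loop equilibria, also studied in \cite{WLXZ}, is not discussed here.

\section{Problem formulation}\label{sec-form}

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent, right-continuous, irreducible Markov chain on $\mathcal S=\{1,\dots,L\}$ with generator $(\pi_{ij})$. Their augmented natural filtration is $\mathbb F=\{\mathcal F_t\}$. To handle all initial regimes on one space, we take $\mathbb P(\alpha_0=i)>0$ for every $i$. Statements about the initial regime $i$ refer to $\mathbb P_i=\mathbb P(\,\cdot\mid\alpha_0=i)$, with expectation $\E_i$. A process given only on $\{\alpha_0=i\}$ is extended by zero.

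The number $N_j$ of jumps into $j$ has intensity $\lambda_j(t)=\pi_{\alpha_{t-}j}\mathbf 1_{\{\alpha_{t-}\ne j\}}$. Put $\widetilde N_j=N_j-\int_0^\cdot\lambda_j\,dt$ and $\Gamma\cdot d\widetilde N=\sum_j\Gamma_j\,d\widetilde N_j$. We use the martingale representation theorem (see \cite{Elliott,DH}): every square-integrable $\mathbb F$-martingale $M$ satisfies $dM=Z\,dW+\Gamma\cdot d\widetilde N$ for predictable $Z,\Gamma$ with $\E\int_0^T(|Z|^2+\sum_j\lambda_j|\Gamma_j|^2)dt<\infty$ for all $T$. We take $\Gamma_j=0$ where $\lambda_j=0$. Since $\lambda_j$ has finitely many values, $|\Gamma_j|^2$ is then bounded by a constant times $\lambda_j|\Gamma_j|^2$.

Let $\LF$ be the Hilbert space of progressively measurable processes, of the dimension required by the context, with inner product and norm
\[
\ip{\varphi}{\psi}=\E\int_0^\infty\langle\varphi,\psi\rangle dt,\qquad \|\varphi\|^2=\ip{\varphi}{\varphi}.
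\]
A subscript $i$ means that $\E$ is replaced by $\E_i$. The symmetric $n\times n$ matrices form $\mathbb S^n$, and $\dag$ denotes the pseudo-inverse. We write $\mathcal D(\mathbb B)$ for the maps from $\mathcal S$ to $\mathbb B$. Such a map is evaluated at $\alpha_t$ when it multiplies a process, and at every $i\in\mathcal S$ in a matrix relation.

Player $k\in\{1,2\}$ chooses the $\R^{m_k}$-valued block $u_k$ of the control $u$, and $m=m_1+m_2$. The state in $\R^n$ and the costs are
\begin{gather}
dX=(AX+Bu+b)dt+(CX+Du+\sigma)dW,\qquad X(0)=x,\quad\alpha_0=i,\label{state}\\
J_k(x,i;u)=\E_i\int_0^\infty\big[\langle Q^kX,X\rangle+2\langle S^kX,u\rangle+\langle R^ku,u\rangle+2\langle q^k,X\rangle+2\langle\rho^k,u\rangle\big]dt.\label{cost}
\end{gather}
Here $A,C\in\mathcal D(\R^{n\times n})$, $B,D\in\mathcal D(\R^{n\times m})$, $Q^k\in\mathcal D(\mathbb S^n)$, $S^k\in\mathcal D(\R^{m\times n})$, $R^k\in\mathcal D(\mathbb S^m)$ and $b,\sigma,q^k,\rho^k\in\LF$. No sign condition is imposed. Subscripts denote the blocks for the splitting $m=m_1+m_2$, as in $B=(B_1,B_2)$. The letter $l$ always denotes the opponent of player $k$.

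The set $\mathcal U_{ad}(x,i)$ of admissible controls consists of those $u$ for which $\|u\|_i$ and $\|X\|_i$ are finite. When $b,\sigma,q^k,\rho^k$ are replaced by zero, we write $\mathcal U^0_{ad}$ and $J_k^0$.

\begin{definition}
The system $[A,C]_\alpha$ is \emph{$L^2$-stable} if the solution of $dX=AX\,dt+CX\,dW$, $X(0)=x$, lies in $\LF$ for every $x$. A \emph{stabilizer} of $[A,C;B,D]_\alpha$ is a $\Theta\in\mathcal D(\R^{m\times n})$ for which $[A+B\Theta,C+D\Theta]_\alpha$ is $L^2$-stable.
\end{definition}

\noindent\textbf{Problem (M-GLQ).} Find the Nash equilibria of \eqref{state}--\eqref{cost} in the following two senses.

\begin{definition}
(i) A control $u^*\in\mathcal U_{ad}(x,i)$ is an \emph{open-loop Nash equilibrium point} for $(x,i)$ if, for $k=1,2$, it minimizes $J_k(x,i;u)$ among the admissible $u$ with $u_l=u_l^*$.

(ii) Let $\Theta\in\mathcal D(\R^{m\times n})$ and $\nu\in\LF$. The pair $(\Theta,\nu)$ is a \emph{closed-loop Nash equilibrium strategy} if $\Theta$ is a stabilizer of $[A,C;B,D]_\alpha$ and, for all $(x,i)$ and $k=1,2$,
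\begin{equation}\label{nash}
J_k(x,i;\Theta,\nu)\le J_k(x,i;u)\quad\text{for every $u\in\mathcal U_{ad}(x,i)$ with $u_l=\Theta_lX+\nu_l$.}
\end{equation}
Here $X$ is the state produced by $u$, and $J_k(x,i;\Theta,\nu)$ is the cost under the feedback $u=\Theta X+\nu$. At an equilibrium this cost is the \emph{value} $V_k(x,i)$.
\end{definition}

\noindent\textbf{Problem (M-ZLQ).} This is the case $J_1=-J_2=J$, where $J$ has coefficients $Q,S,R,q,\rho$. Its equilibria are called saddle points.

\medskip
Two lemmas contain the analysis that we need. Call $Y$ an \emph{$L^2$-It\^o process} if
\[
dY=\beta\,dt+Z\,dW+\Gamma\cdot d\widetilde N,\qquad Y,\beta,Z,\Gamma_j\in\LF,\quad\Gamma\text{ predictable}.
\]
An \emph{$L^2$-solution} of a BSDE is a solution of this kind. If $dX=a\,dt+c\,dW$ with $X,a,c\in\LF$, and $P\in\mathcal D(\mathbb S^n)$, then $PX$ is an $L^2$-It\^o process, because
\begin{equation}\label{PX}
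d(PX)=\Big[Pa+\sum_j\pi_{\alpha_tj}P(j)X\Big]dt+Pc\,dW+\sum_j[P(j)-P(\alpha_{t-})]X\,d\widetilde N_j.
\end{equation}

\begin{lemma}\label{lem-ibp}
Let $Y$ be an $L^2$-It\^o process, and let $dX=a\,dt+c\,dW$, $X(0)=x$, with $X,a,c\in\LF$. Then
\begin{equation}\label{ibp}
\langle\E_iY(0),x\rangle+\ip{\beta}{X}_i+\ip{Y}{a}_i+\ip{Z}{c}_i=0,\qquad i\in\mathcal S.
\end{equation}
\end{lemma}

\begin{proof}
Apply the product rule on $[0,T]$. The suprema of $|X|$ and $|Y|$ on $[0,T]$ are square integrable, so the stochastic integrals have mean zero. Hence $\E_i\langle Y(T),X(T)\rangle$ converges to the left side of \eqref{ibp} as $T\to\infty$. This function of $T$ is integrable on $[0,\infty)$, so its limit is zero.
\end{proof}

\begin{lemma}\label{lem-linear}
Let $[A,C]_\alpha$ be $L^2$-stable.
\begin{description}
\item[(i)] The map $(\mathscr AP)(i)=(PA+A^\top P+C^\top PC)(i)+\sum_j\pi_{ij}P(j)$ is a bijection of $\mathcal D(\mathbb S^n)$.
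\item[(ii)] There is a constant $K$ such that, for all $x$ and all $b,\sigma\in\LF$, the solution of
\begin{equation}\label{sde}
dX=(AX+b)dt+(CX+\sigma)dW,\qquad X(0)=x,
\end{equation}
satisfies $\|X\|^2\le K(|x|^2+\|b\|^2+\|\sigma\|^2)$.
\item[(iii)] For every $f\in\LF$, the BSDE
\begin{equation}\label{bsde}
d\eta=-(A^\top\eta+C^\top\zeta+f)dt+\zeta\,dW+z\cdot d\widetilde N
\end{equation}
has an $L^2$-solution, and $(\eta,\zeta)$ is unique.
\end{description}
\end{lemma}

\begin{proof}
(i) Let $X$ solve \eqref{sde} with $b=\sigma=0$. Taking $Y=PX$ in \eqref{ibp} gives
\begin{equation}\label{lyaprep}
\langle P(i)x,x\rangle=-\ip{(\mathscr AP)X}{X}_i.
\end{equation}
Thus $\mathscr A$ is injective. It is bijective because $\mathcal D(\mathbb S^n)$ has finite dimension.

(ii) Let $\mathscr AH=-I$. Then $H\ge0$ by \eqref{lyaprep}. It\^o's formula for $\langle HX,X\rangle$ on $[0,T]$ therefore gives
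\[
\E\int_0^T|X|^2dt\le\E\langle H(\alpha_0)x,x\rangle+\E\int_0^T\big[2\langle Hb+C^\top H\sigma,X\rangle+\langle H\sigma,\sigma\rangle\big]dt.
\]
Bound the cross term by $\frac12|X|^2+2|Hb+C^\top H\sigma|^2$ and let $T\to\infty$.

(iii) Let $X$ solve \eqref{sde} with $x=0$. By (ii), $(b,\sigma)\mapsto\ip{f}{X}$ is a bounded linear functional. The Riesz theorem gives exactly one pair $\eta,\zeta\in\LF$ with
\begin{equation}\label{riesz}
\ip{f}{X}=\ip{\eta}{b}+\ip{\zeta}{\sigma}\qquad\text{for all }b,\sigma\in\LF.
\end{equation}
By \eqref{ibp}, every $L^2$-solution of \eqref{bsde} satisfies \eqref{riesz}. This proves uniqueness.

For existence, take the pair in \eqref{riesz} and set
\[
h=f+(I+A^\top)\eta+C^\top\zeta,\qquad Y(t)=\E\Big[\int_t^\infty e^{t-s}h(s)ds\,\Big|\,\mathcal F_t\Big].
\]
Jensen's inequality gives $\E|Y(t)|^2\le\int_t^\infty e^{t-s}\E|h(s)|^2ds$. Hence $\|Y\|\le\|h\|$ and $\E|Y(t)|^2\le\|h\|^2$. Representing the square-integrable martingale $e^{-t}Y(t)+\int_0^te^{-s}h\,ds$, we get
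\[
dY=(Y-h)dt+Z\,dW+z\cdot d\widetilde N.
\]
It\^o's formula for $|Y|^2$ bounds $\E\int_0^T(|Z|^2+\sum_j\lambda_j|z_j|^2)dt$ by $\E|Y(T)|^2+2\|Y\|\|h\|\le3\|h\|^2$. So $Y$ is an $L^2$-It\^o process. Now consider the test process
\[
d\xi=(Y-\eta-\xi)dt+(Z-\zeta)dW,\qquad\xi(0)=0.
\]
It lies in $\LF$ by (ii) applied to $[-I,0]_\alpha$. It also solves \eqref{sde} with $b=Y-\eta-(I+A)\xi$ and $\sigma=Z-\zeta-C\xi$. Formulas \eqref{riesz} and \eqref{ibp} give, respectively,
\[
\ip{h}{\xi}=\ip{\eta}{Y-\eta}+\ip{\zeta}{Z-\zeta},\qquad
\ip{h}{\xi}=\ip{Y}{Y-\eta}+\ip{Z}{Z-\zeta}.
\]
Subtracting, we find $\|Y-\eta\|^2+\|Z-\zeta\|^2=0$. The drift $Y-h$ thus equals $-(A^\top Y+C^\top Z+f)$, and $(Y,Z,z)$ solves \eqref{bsde}.
\end{proof}

\section{Non-zero-sum Nash differential game}\label{sec-glq}

We consider one player $k$ at a time, and write $Q,S,R,q,\rho$ for $Q^k,S^k,R^k,q^k,\rho^k$. The two subsections are independent of each other.

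\subsection{Open-loop solvability for Problem (M-GLQ)}

The next result is \cite[Theorem 3.1]{WLXZ}. As in \cite[Theorem 4.1]{WLZ}, the adjoint equation is solved after inserting a stabilizer.

\begin{theorem}\label{thm-open}
Assume that $[A,C;B_1,D_1]_\alpha$ and $[A,C;B_2,D_2]_\alpha$ both have stabilizers. A control $u^*\in\mathcal U_{ad}(x,i)$ with state $X^*$ is an open-loop Nash equilibrium point for $(x,i)$ if and only if, for $k=1,2$:
\begin{description}
\item[(i)] $J_k^0(0,j;w)\ge0$ for all $j\in\mathcal S$ and all $w\in\mathcal U^0_{ad}(0,j)$ with $w_l=0$;
\item[(ii)] under $\mathbb P_i$, the BSDE
\[
dY=-(A^\top Y+C^\top Z+QX^*+S^\top u^*+q)dt+Z\,dW+\Gamma\cdot d\widetilde N
\]
has an $L^2$-solution for which $r:=(B^\top Y+D^\top Z+SX^*+Ru^*+\rho)_k$ vanishes a.e., a.s.
\end{description}
\end{theorem}

\begin{proof}
Let $\Theta_k$ stabilize $[A,C;B_k,D_k]_\alpha$, and add $-\Theta_k^\top r\,dt$ to the right side of the BSDE. The modified equation has an $L^2$-solution by Lemma \ref{lem-linear}(iii). Condition (ii) says that it has one with $r=0$. Fix any $L^2$-solution.

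The admissible deviations of player $k$ are $u^*+w$, where $w\in\mathcal U^0_{ad}(0,i)$ and $w_l=0$. Let $\xi$ be the resulting increment of the state. By Lemma \ref{lem-linear}(ii), these $w$ are parametrized linearly by $v=w_k-\Theta_k\xi$, which ranges over $\LF$. Expanding the cost and applying \eqref{ibp} to $Y$ and $\xi$, we obtain
\begin{align*}
&J_k(x,i;u^*+w)-J_k(x,i;u^*)-J_k^0(0,i;w)\\
&\qquad=2\ip{QX^*+S^\top u^*+q}{\xi}_i+2\ip{SX^*+Ru^*+\rho}{w}_i=2\ip{r}{v}_i.
\end{align*}
The term $J_k^0(0,i;w)$ is quadratic in $v$. Scaling $v$ shows that no deviation is profitable exactly when $r=0$ and (i) holds for $j=i$.

Finally, (i) for $i$ implies (i) for every $j$. Given $w\in\mathcal U^0_{ad}(0,j)$ with $w_l=0$, use the zero control up to time $1$. Then, only on $\{\alpha_1=j\}$, use $w$ evaluated on the shifted paths of $W$ and $\alpha$. By the Markov property, this control is admissible and costs $\mathbb P_i(\alpha_1=j)J_k^0(0,j;w)$. The probability is positive by irreducibility.
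\end{proof}

\subsection{Closed-loop solvability for Problem (M-GLQ)}\label{sub-closed}

Let $P\in\mathcal D(\mathbb S^n)$, and let $d\eta=\beta\,dt+\zeta\,dW+z\cdot d\widetilde N$ be an $L^2$-It\^o process. Define
\begin{align*}
\cM&=PA+A^\top P+C^\top PC+Q+\textstyle\sum_j\pi_{\cdot j}P(j), & \widehat q&=A^\top\eta+C^\top(\zeta+P\sigma)+Pb+q,\\
\cL&=PB+C^\top PD+S^\top, & \widehat\rho&=B^\top\eta+D^\top(\zeta+P\sigma)+\rho,\\
\cN&=D^\top PD+R, & \kappa&=\langle P\sigma,\sigma\rangle+2\langle\eta,b\rangle+2\langle\zeta,\sigma\rangle,
\end{align*}
and put $U(x,i)=\langle P(i)x,x\rangle+2\langle\E_i\eta(0),x\rangle+\E_i\int_0^\infty\kappa\,dt$. For an admissible $u$ with state $X$, take $Y=PX+2\eta$ in \eqref{ibp}, using \eqref{PX}, and add the result to \eqref{cost}. This gives
\begin{equation}\label{identity}
J_k(x,i;u)=U(x,i)+\E_i\int_0^\infty\big[\langle\cM X,X\rangle+2\langle\cL u,X\rangle+\langle\cN u,u\rangle+2\langle\beta+\widehat q,X\rangle+2\langle\widehat\rho,u\rangle\big]dt.
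\end{equation}

Given $(\Theta,\nu)$, we choose $P$ and $\eta$ so that $X$ disappears from the integrand when $u=\Theta X+\nu$. That is, we require
\begin{gather}
\cM+\cL\Theta+\Theta^\top\cL^\top+\Theta^\top\cN\Theta=0,\label{L1}\\
d\eta=-\big[\widehat q+\Theta^\top\widehat\rho+(\cL+\Theta^\top\cN)\nu\big]dt+\zeta\,dW+z\cdot d\widetilde N.\label{L2}
\end{gather}
We also set
\[
G=\cN_{kk}\Theta_k+\cN_{kl}\Theta_l+\cL_k^\top,\qquad g=\cN_{kk}\nu_k+\cN_{kl}\nu_l+\widehat\rho_k.
\]

\begin{proposition}\label{prop}
Let $\Theta$ be a stabilizer of $[A,C;B,D]_\alpha$ and let $\nu\in\LF$. Then \eqref{L1}--\eqref{L2} has a solution with $P\in\mathcal D(\mathbb S^n)$ and $\eta$ an $L^2$-It\^o process. For any such solution,
\begin{equation}\label{eval}
J_k(x,i;\Theta,\nu)=U(x,i)+\ip{\cN\nu+2\widehat\rho}{\nu}_i,
\end{equation}
and \eqref{nash} holds for player $k$ and all $(x,i)$ if and only if
\begin{equation}\label{cond}
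G=0,\qquad g=0\ \text{ a.e., a.s.},\qquad\cN_{kk}\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem-linear} to $[A+B\Theta,C+D\Theta]_\alpha$. For this system, \eqref{L1} reads
\[
\mathscr AP=-(Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta),
\]
and, once $P$ is known, \eqref{L2} has the form \eqref{bsde}. Both equations are therefore solvable.

The controls competing in \eqref{nash} are exactly
\[
u_k=\Theta_kX+\nu_k+v,\qquad u_l=\Theta_lX+\nu_l,\qquad v\in\LF.
\]
Indeed, $v$ is square integrable if $u$ is admissible, and the converse is Lemma \ref{lem-linear}(ii). Substitute these controls in \eqref{identity} and use \eqref{L1}--\eqref{L2}. The case $v=0$ gives \eqref{eval}, and in general
\begin{equation}\label{gap}
J_k(x,i;u)-J_k(x,i;\Theta,\nu)=\ip{\cN_{kk}v+2GX+2g}{v}_i.
\end{equation}
Thus \eqref{cond} implies \eqref{nash}.

Conversely, suppose that \eqref{gap} is nonnegative for all $x,i,v$. The state is $X=X^x+X^v$. Here $X^x$ solves $[A+B\Theta,C+D\Theta]_\alpha$ from $x$, so it is linear in $x$ and independent of $v$, while $X^v$ does not depend on $x$. For fixed $v$, \eqref{gap} is therefore a nonnegative affine function on $\R^n$. Its linear part must vanish:
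\[
\ip{GX^x}{v}_i=0\qquad\text{for all }x,i,v.
\]
Choosing $v=GX^x$ gives $G(\alpha_t)X^x(t)=0$ a.e., $\mathbb P_i$-a.s. Right-continuity at $t=0$ yields $G(i)x=0$, so $G=0$.

We are left with $\ip{\cN_{kk}v+2g}{v}_i\ge0$ for all $v$ and $i$. Taking $v=-\varepsilon g$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $g=0$. Taking $v(t)=e^{-t}\mathbf 1_{\{\alpha_t=i\}}y$ with $y\in\R^{m_k}$ then gives $\langle\cN_{kk}(i)y,y\rangle\ge0$.
\end{proof}

We can now prove the main theorem, \cite[Theorem 3.6]{WLXZ}. Each player has a separate pair $(P,\eta)=(P_k,\eta_k)$. The quantities $\cM,\cL,\cN,\widehat q,\widehat\rho,\kappa$ are formed from that pair and the coefficients of $J_k$.

\begin{theorem}\label{thm-main}
Let $\Theta\in\mathcal D(\R^{m\times n})$ and $\nu\in\LF$. Then $(\Theta,\nu)$ is a closed-loop Nash equilibrium strategy of Problem (M-GLQ) if and only if the following hold for $(k,l)=(1,2)$ and $(2,1)$:
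\begin{description}
\item[(i)] $\Theta$ is a stabilizer of $[A,C;B,D]_\alpha$.
\item[(ii)] The CAREs
\begin{equation}\label{care}
\cM-\Theta_k^\top\cN_{kk}\Theta_k+\Theta_l^\top\cN_{ll}\Theta_l+\cL_l\Theta_l+\Theta_l^\top\cL_l^\top=0
\end{equation}
have a solution $P=P_k\in\mathcal D(\mathbb S^n)$ with $\cN_{kk}\Theta_k+\cN_{kl}\Theta_l+\cL_k^\top=0$ and $\cN_{kk}\ge0$.
\item[(iii)] The BSDE
\begin{equation}\label{gbsde}
d\eta=-\big[\widehat q+\Theta_l^\top\widehat\rho_l+\cL_l\nu_l-\Theta_k^\top\cN_{kk}\nu_k+\Theta_l^\top\cN_{ll}\nu_l\big]dt+\zeta\,dW+z\cdot d\widetilde N
\end{equation}
has an $L^2$-solution $\eta=\eta_k$ with $\cN_{kk}\nu_k+\cN_{kl}\nu_l+\widehat\rho_k=0$ a.e., a.s.
\end{description}
In that case
\begin{equation}\label{value}
\begin{aligned}
V_k(x,i)=\langle P(i)x,x\rangle+\E_i\Big\{2\langle\eta(0),x\rangle+\int_0^\infty\Big[&\kappa+2\big\langle\widehat\rho_l-\cN_{lk}\cN_{kk}^\dag\widehat\rho_k,\nu_l\big\rangle-\big\langle\cN_{kk}^\dag\widehat\rho_k,\widehat\rho_k\big\rangle\\
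&+\big\langle(\cN_{ll}-\cN_{lk}\cN_{kk}^\dag\cN_{kl})\nu_l,\nu_l\big\rangle\Big]dt\Big\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Condition (i) is part of the definition of an equilibrium, so we assume it. The constraints in (ii) and (iii) are exactly \eqref{cond}. Expanding in blocks gives, for arbitrary $P$ and $\eta$,
\begin{align*}
\text{left side of \eqref{L1}}&=\text{left side of \eqref{care}}+\Theta_k^\top G+G^\top\Theta_k,\\
\text{bracket in \eqref{L2}}&=\text{bracket in \eqref{gbsde}}+\Theta_k^\top g+G^\top\nu_k.
\end{align*}
So (ii) and (iii) together say that some solution of \eqref{L1}--\eqref{L2} satisfies \eqref{cond}. By Proposition \ref{prop}, this is equivalent to \eqref{nash}.

For the value, expand the integrand of the last term in \eqref{eval}:
\[
\langle\cN\nu+2\widehat\rho,\nu\rangle=\langle\cN_{ll}\nu_l+2\widehat\rho_l,\nu_l\rangle-\langle\cN_{kk}\nu_k,\nu_k\rangle+2\langle g,\nu_k\rangle.
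\]
Since $g=0$ and $\cN_{kk}=\cN_{kk}\cN_{kk}^\dag\cN_{kk}$, we have
\[
\langle\cN_{kk}\nu_k,\nu_k\rangle=\big\langle\cN_{kk}^\dag(\cN_{kl}\nu_l+\widehat\rho_k),\,\cN_{kl}\nu_l+\widehat\rho_k\big\rangle.
\]
Substitution in \eqref{eval} gives \eqref{value}.
\end{proof}

\section{Zero-sum Nash differential game}\label{sec-zlq}

In this section $\cM,\cL,\cN,\widehat q,\widehat\rho,U$ are formed from the coefficients of $J$. The following result is \cite[Theorem 4.7]{WLXZ}.

\begin{theorem}\label{thm-zero}
Let $\Theta\in\mathcal D(\R^{m\times n})$ and $\nu\in\LF$. Then $(\Theta,\nu)$ is a closed-loop saddle point of Problem (M-ZLQ) if and only if:
\begin{description}
\item[(i)] $\Theta$ is a stabilizer of $[A,C;B,D]_\alpha$.
\item[(ii)] The CAREs $\cM-\cL\cN^\dag\cL^\top=0$ have a solution $P\in\mathcal D(\mathbb S^n)$ with $\cN\Theta+\cL^\top=0$, $\cN_{11}\ge0$ and $\cN_{22}\le0$.
\item[(iii)] The BSDE $d\eta=-(\widehat q-\cL\cN^\dag\widehat\rho)dt+\zeta\,dW+z\cdot d\widetilde N$ has an $L^2$-solution with $\cN\nu+\widehat\rho=0$ a.e., a.s.
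\end{description}
In that case $J(x,i;\Theta,\nu)=U(x,i)-\ip{\cN^\dag\widehat\rho}{\widehat\rho}_i$.
\end{theorem}

\begin{proof}
Assume (i). If $(P,\eta)$ solves \eqref{L1}--\eqref{L2} for $J$, then $(-P,-\eta)$ solves them for $-J$. By Proposition \ref{prop} for both players, $(\Theta,\nu)$ is a saddle point exactly when some solution of \eqref{L1}--\eqref{L2} satisfies the constraints in (ii) and (iii). Whenever $\cL^\top=-\cN\Theta$ and $\widehat\rho=-\cN\nu$, the identity $\cN\cN^\dag\cN=\cN$ gives
\begin{gather*}
\cL\Theta+\Theta^\top\cL^\top+\Theta^\top\cN\Theta=-\cL\cN^\dag\cL^\top,\qquad
\Theta^\top\widehat\rho+(\cL+\Theta^\top\cN)\nu=-\cL\cN^\dag\widehat\rho,\\
\langle\cN\nu+2\widehat\rho,\nu\rangle=-\langle\cN^\dag\widehat\rho,\widehat\rho\rangle.
\end{gather*}
These turn \eqref{L1}, \eqref{L2} and \eqref{eval} into the stated equations and value.
\end{proof}

\begin{remark}\label{rmk}
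Open-loop saddle points are covered by Theorem \ref{thm-open}, with one adjoint process $Y_k$ for each player. If $[A,C]_\alpha$ is $L^2$-stable, Lemma \ref{lem-linear}(iii) gives $(Y_2,Z_2)=-(Y_1,Z_1)$. The two stationarity conditions then merge into
\begin{equation}\label{merged}
B^\top Y+D^\top Z+SX^*+Ru^*+\rho=0.
\end{equation}
In \cite[Theorem 4.1]{WLXZ} this merged form is stated under stabilizability alone. Example \ref{ex2} shows that it is not a necessary condition in that generality. The closed-loop theorems do not depend on this point.
\end{remark}

\section{Examples}\label{sec-ex}

In both examples $n=m_1=m_2=1$ and the non-homogeneous terms vanish. The first has negative control weights and $\cN_{kk}=0$.

\begin{example}
Let $\mathcal S=\{1,2\}$, $\pi_{12}=\pi_{21}=1$, $Q(1)=2$, $Q(2)=7$, and
\[
dX=(-X+u_1+u_2)dt+(u_1+u_2)dW,\qquad J_k=\E_i\int_0^\infty\big[Q(\alpha_t)X^2-\alpha_tu_k^2\big]dt.
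\]
The feedback $\Theta_1=\Theta_2=-1$, $\nu=0$ gives $\E X(t)^2=x^2e^{-2t}$, so it is stabilizing. Take $P(i)=i$ and $\eta=0$ for both players. In regime $i$, each of $\cM,\cL_1,\cL_2,\cN_{kl},\cN_{ll}$ equals $i$, and $\cN_{kk}=0$. The conditions of Theorem \ref{thm-main} hold. Hence this feedback is an equilibrium, with $V_k(x,i)=ix^2$.
\end{example}

\begin{example}\label{ex2}
Take a single regime and
\[
dX=(X+u_1+u_2)dt,\qquad J=\E\int_0^\infty(u_1^2-u_2^2)dt.
\]
Each player can stabilize the system alone. The CARE in Theorem \ref{thm-zero} is $2P=0$. It forces $\Theta=0$, which is not a stabilizer, so there is no closed-loop saddle point.

On the other hand, $u_1^*=u_2^*=-xe^{-t}$ is admissible, with $X^*=xe^{-t}$. It satisfies the conditions of Theorem \ref{thm-open} with $Y_1=Y_2=xe^{-t}$, so it is an open-loop saddle point. Condition \eqref{merged} would require $Y+u_1^*=Y-u_2^*=0$, and hence $u_1^*+u_2^*=0$. This fails when $x\ne0$.
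\end{example}

\end{document}
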